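# Local Norms Are Necessary for Beating the Adaptive Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Rakhlin showed how to turn a full-information algorithm with a regret bound in "local" norms into a bandit algorithm with $\tilde O(\sqrt T)$ regret against adaptive adversaries. We prove the converse, for affine losses over any convex decision set and any class of comparator policies. Given a bandit algorithm with expected regret $\sqrt{CT}$ against adaptive adversaries, we use it as a black box, with polynomial overhead, to build a full-information algorithm with a local-norm bound. The additive constant in this bound is $\tilde O(nC)$ in dimension $n$. For $n$-armed bandits it is $\tilde O(C)$, which is optimal up to logarithms, and we even recover the potential inequality of exponential weights for unbounded losses. Consequently, every such contextual bandit algorithm can be converted into one with first-order regret, and into a forecaster with regret $\tilde O(C)$ under logarithmic loss. The converse is false for oblivious adversaries. The key construction is an adversary that divides its loss by the likelihood ratio of the player's observations.

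## 1 Introduction

The standard way to design an adversarial bandit algorithm is to estimate the losses and pass the estimates to a full-information algorithm. Because the estimates are large, an ordinary regret bound does not lead to $\sqrt T$ regret. Abernethy and Rakhlin [3] isolated a property that does: the bound should measure each loss in a norm that changes with the current prediction.

This leaves a basic question. Are local norms one technique among many, or must anyone who solves the bandit problem also solve the local-norm problem? The question matters most for large policy classes. There, exponential weights has a local-norm bound but is too slow, and one may hope that an efficient bandit algorithm can do with less. We show that against adaptive adversaries it cannot.

Earlier work relating the two feedback models differs in (a) the *direction* of the implication, (b) whether it concerns *particular algorithms* or *black boxes*, and (c) whether it gives an *efficient reduction* or only *existence*.

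- Auer et al. [7], Abernethy et al. [2, 3], Lee et al. [18], Zimmert and Lattimore [22] and Mayo [19] go from full information to bandits, using regularizers with local-norm bounds.
- Foster and Rakhlin [11] give a black-box reduction in the same direction, from online regression, for realizable losses.
- Srebro et al. [20] show that a nearly optimal regularizer exists for a broad family of full-information problems.
- Lattimore and György [17] and Foster et al. [12] show that mirror descent and exponential weights attain information-theoretic bounds under partial feedback. They do not start from a given algorithm.
- Golowich et al. [13] record a reduction in the reverse direction, from stochastic contextual bandits in a block model to realizable batch regression.
- The present paper gives an efficient black-box reduction in the reverse direction. It concerns adversarial losses and preserves the rate in $T$ up to logarithms. We know of no earlier converse of this kind.

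Section 2 defines the full-information guarantees. Section 3 introduces bandit feedback and proves that local norms suffice. Section 4 states the main result, Theorem 4.1, and Section 5 gives its consequences and limits. The proof occupies Section 6.

## 2 Full-Information Algorithms

Let $\mathcal K\subset\mathbb R^n$ be a compact convex set that spans $\mathbb R^n$. We assume that some vector $\mathbf 1$ satisfies $\mathbf 1^\top y=1$ on $\mathcal K$. This says that constant losses are allowed. It holds for the simplex, and for any convex body with affine losses after appending a coordinate. Define

$$\|f\|_\infty=\max_{y\in\mathcal K}|f^\top y|,\qquad \|v\|_1=\max_{\|f\|_\infty\le1}f^\top v,\qquad \|h\|_S=\sqrt{h^\top Sh}.$$

For a distribution $p$ on $\mathcal K$, write $\bar p$ for its mean, $S(p)=\mathbb E_p\,yy^\top$, and $\|h\|_p=\|h\|_{S(p)}$.

By the Kiefer–Wolfowitz theorem [15], there is a finitely supported distribution $q_0$ such that $S_0=S(q_0)$ satisfies $y^\top S_0^{-1}y\le n$ on $\mathcal K$. We treat $q_0$ as given.

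In the **$n$-armed case**, $\mathcal K$ is the simplex and $q_0$ is uniform on its vertices. We then identify a point $x$ with a distribution on the vertices, so $\|h\|_x^2=\sum_i x[i]h[i]^2$.

Let $\Pi$ be any set of *policies*, that is, maps from contexts to $\mathcal K$. In round $t=1,\dots,N$ of the full-information game:

- the adversary reveals a context $c_t$;
- the player predicts $x_t\in\mathcal K$;
- the adversary reveals a loss vector $h_t$.

For $\pi\in\Pi$ we write $u_t=\pi(c_t)$. Constant policies give ordinary online linear optimization.

### 2.1 Bounds in Local Norms

The guarantee of interest is

$$\sum_{t=1}^N h_t^\top(x_t-u_t)\le\sum_{t=1}^N\|h_t\|_{p_t}^2+D\qquad\text{for all }\pi\in\Pi. \tag{1}$$

Substituting $h_t=\eta f_t$ gives the familiar bound $\eta\sum_t\|f_t\|_{p_t}^2+D/\eta$.

**Definition 2.1.** An algorithm is *$(D,\gamma)$-local* if it outputs, together with $x_t$, a distribution $p_t$ on $\mathcal K$ with $\|\bar p_t-x_t\|_1\le\gamma$, and (1) holds whenever $\|h_t\|_\infty\le1$ and $\|h_t\|_{p_t}^2\le\gamma$ for all $t$.

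In the $n$-armed case, an algorithm is *$D$-local* if (1) holds with $p_t=x_t$ whenever $\|h_t\|_\infty\le1$ for all $t$.

Inequality (1) corresponds to condition (A) of [3, Theorem 4.1], with a second moment in place of an inverse Hessian. The two uses of $\gamma$ correspond to their conditions (B) and (E). A $D$-local algorithm has exactly their bound for the entropy regularizer, and it is $(D,\gamma)$-local for every $\gamma$.

A randomized algorithm has one of these properties *with probability $1-\delta$* if, against every adaptive adversary, the guarantee holds with that probability for all $\pi$ simultaneously.

### 2.2 The Exponential Weights Inequality

In the $n$-armed case, exponential weights over a finite class satisfies

$$\sum_{t=1}^N-\log\sum_i x_t[i]e^{-h_t[i]}\le\sum_{t=1}^Nh_t^\top u_t+D'\qquad\text{for all }\pi\in\Pi \tag{2}$$

for arbitrary $h_t\in\mathbb R^n$, with $D'=\log|\Pi|$. Local-norm bounds are usually derived from (2). The derivation can be reversed.

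**Proposition 2.2.** *A $D$-local algorithm yields an algorithm satisfying (2) for arbitrary $h_t\in\mathbb R^n$, with $D'=\Gamma D+1$ and $\Gamma=\max\{4,\log(2nN)\}$.*

*Proof.* Let $z$ be the prediction of the given algorithm. Predict $x[i]=(1-\alpha)z[i]+\alpha/n$, where $\alpha=1/(2N)$. Given $h$, put

$$\mu=-\log\sum_i x[i]e^{-h[i]},\qquad a[i]=\mu-h[i]+\log(1-\alpha),\qquad g[i]=\max\{a[i],-2\}.$$

Then $\sum_i z[i]e^{a[i]}\le1$ and $a[i]\le\log(n/\alpha)\le\Gamma$. Since $(1+g[i]/2)^2\le e^{a[i]}$, we have $g^\top z+\|g\|_z^2/4\le0$.

Feed $-g/\Gamma$ to the given algorithm. By (1),

$$\sum_t g_t^\top u_t\le\sum_t\left(g_t^\top z_t+\|g_t\|_{z_t}^2/\Gamma\right)+\Gamma D\le\Gamma D.$$

The claim follows from $a\le g$ and $-N\log(1-\alpha)\le1$. ∎

## 3 Bandit Feedback

In round $t=1,\dots,T$ of the bandit game, the adversary chooses $c_t$ and $f_t$ with $\|f_t\|_\infty\le1$. It may use its own coins and the player's earlier actions. The player sees $c_t$, plays $y_t\in\mathcal K$, and observes only $f_t^\top y_t$. In the $n$-armed case $y_t$ must be a vertex. The regret is

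$$R_T(\pi)=\sum_{t=1}^Tf_t^\top(y_t-u_t).$$

**Definition 3.1.** For $C\ge1$, a bandit algorithm $\mathcal B$ is *$C$-good* if, when given the horizon $T$, it satisfies $\mathbb E R_T(\pi)\le\sqrt{CT}$ for each fixed $\pi\in\Pi$ and every adaptive adversary.

We first show that local norms suffice. The argument is that of Abernethy and Rakhlin [3]. The linear confidence bound it requires is obtained from a log-determinant, an idea used by Zimmert and Lattimore [22].

**Theorem 3.2.** *Let $\eta=\sqrt{(D+\log(1/\delta))/(nT)}$ and $\gamma=16n\eta$. A $(D,\gamma)$-local algorithm with horizon $T$ yields a bandit algorithm such that, for each $\pi$ and every adaptive adversary, with probability at least $1-4\delta$,*

$$R_T(\pi)=O\left(\sqrt{nT(D+\log(1/\delta))}\right).$$

*Proof.* If $\gamma>1/2$ the claim follows from $R_T\le2T$, so assume otherwise. Given $(x,p)$, let $x'=(1-\gamma)(x+\bar p)/2+\gamma\bar q_0$. This point lies in the relative interior of $\mathcal K$.

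Let $q^*$ maximize $\log\det S(q)$ among distributions with mean $x'$. First-order optimality shows that the concave envelope of $y\mapsto y^\top S(q^*)^{-1}y$ on $\mathcal K$ equals $n$ at $x'$. A supporting hyperplane therefore gives a vector $g$ with

$$y^\top S(q^*)^{-1}y\le g^\top y\quad(y\in\mathcal K),\qquad g^\top x'=n.$$

Since $g$ is nonnegative on $\mathcal K$, we get $g^\top x\le4n$, $g^\top\bar p\le4n$ and $g^\top\bar q_0\le n/\gamma$. The identity $y=\mathbb E_{y'\sim q_0}[y'\,y'^\top S_0^{-1}y]$ then gives $\|g\|_\infty\le n^2/\gamma$.

Draw $y$ from $s=(1-\gamma)(p+q^*)/2+\gamma q_0$, which satisfies $\|\bar s-x\|_1\le4\gamma$. Form the unbiased estimate $\tilde f=S(s)^{-1}y\,(f^\top y)$, and feed $h=\eta\tilde f-4\eta^2g$ to the local algorithm.

Put $Y=y^\top S(s)^{-1}y$, so that $Y\le n/\gamma$ and $\mathbb E_tY=n$, where $\mathbb E_t$ conditions on everything before $y_t$ is drawn. Then

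$$\|\eta\tilde f\|_\infty\le\tfrac1{16},\qquad \|4\eta^2g\|_\infty\le\tfrac{\gamma}{64},\qquad \|h\|_p^2\le8\eta^2Y+n\eta^2\le\gamma.$$

Thus (1) applies. Moreover, $\mathbb E_t(\tilde f^\top u)^2\le u^\top S(s)^{-1}u\le4g^\top u$ for $u\in\mathcal K$. Four applications of Lemma A.1 give

$$\begin{aligned}
\textstyle\sum_t h_t^\top u_t&\le\textstyle\eta\sum_t f_t^\top u_t+\log(1/\delta),\\
\textstyle\eta\sum_t f_t^\top x_t&\le\textstyle\sum_t h_t^\top x_t+32n\eta^2T+\log(1/\delta),\\
\textstyle\sum_t\|h_t\|_{p_t}^2&\le18n\eta^2T+\log(1/\delta),\\
\textstyle\eta\sum_t f_t^\top(y_t-x_t)&\le68n\eta^2T+\log(1/\delta).
\end{aligned}$$

Adding these to (1) yields $\eta R_T(\pi)\le D+4\log(1/\delta)+118n\eta^2T$. ∎

On the simplex, $q^*=x'$ and $g[i]=1/x'[i]$. For other sets these objects may be hard to compute. They are unnecessary for the bound in expectation, where one can take $q^*=p$ and $g=0$.

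It is not clear how to reverse Theorem 3.2. A loss of unit local norm may have a very large $\|\cdot\|_\infty$ norm, so it cannot be handed to $\mathcal B$ in one step. We could spread it over many steps and use the average action of $\mathcal B$ as our prediction. But $\mathcal B$ learns the loss during those steps, whereas our prediction is due before the loss is revealed. Adding noise only slows this learning. We will cancel its effect.

## 4 Local Norms from Bandit Algorithms

**Theorem 4.1.** *Let $\mathcal B$ be $C$-good for $(\mathcal K,\Pi)$. For all $N\ge2$ and $\delta\in(0,1)$, black-box access to $\mathcal B$ yields the following full-information algorithms with horizon $N$.*

**(a)** *In the $n$-armed case, an algorithm that is $D$-local with probability $1-\delta$, where*
$$D=O\left(C\log^3(nN)\right).$$

**(b)** *For arbitrary $\mathcal K$ and any $\gamma\in(0,1]$, an algorithm that is $(D,\gamma)$-local with probability $1-\delta$, where*
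$$D=O\left(nC\log^4(nN)\right).$$

*The implied constants are absolute. The algorithms use $\mathrm{poly}(n,N,\log(1/\delta))$ steps of $\mathcal B$, random draws, arithmetic operations, and convex programs over $\mathcal K$.*

**Remark 4.1.** The reduction never accesses $\Pi$, which may be infinite. It only starts fresh copies of $\mathcal B$ and plays against them. It does not inspect or copy their internal states.

**Remark 4.2.** We use $\mathcal B$ only at horizons $O(Cn^2N^2\log^2(nN))$. Logarithmic factors in its regret bound can therefore be absorbed into $C$.

**Remark 4.3.** The reduction repeats contexts. It does not apply to algorithms whose guarantee requires i.i.d. contexts, such as that of [8]. We also do not know whether the factor $n$ in (b) is necessary.

### 4.1 A Proof Sketch

Run $\mathcal B$ for many steps on the current context, giving it pure Gaussian noise as feedback. The distribution of its actions provides a prediction and a norm, and it can be sampled before the loss is known.

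Now suppose we wish to charge $\mathcal B$ a small loss $\theta$ in each step. Let $Z$ be the likelihood ratio of its observations so far, relative to pure noise. Our adversary plays $\theta/Z$, plus a random constant. The factor $1/Z$ converts expectations in the real game into expectations under pure noise. So, however $\mathcal B$ reacts, its expected regret is what $\theta$ would cost against the actions we sampled in advance. This is where adaptivity is used.

The construction is legal while $Z$ stays away from zero. That requires a bound on $\sum_k(\theta^\top y_k)^2$, which is a local norm of $\theta$.

This handles losses of one size. We make a copy for each dyadic size and view the copies as dealers who quote different prices. A minimax argument splits each loss among them. When the dealers disagree, trading between them earns enough to pay for the disagreement.

The change of measure is a discrete form of Girsanov's theorem, and its use was suggested by Kyle's model of a trader who hides in noise [16]. We also draw on the market view of online learning [1], grids of learning rates [10], and iterative outlier removal [9].

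## 5 Applications of Theorem 4.1

### 5.1 Example 1: The local-norm template is complete

Combining Theorems 4.1 and 3.2 gives the following.

**Corollary 5.1.** *If any algorithm is $C$-good for $(\mathcal K,\Pi)$, then the template in Theorem 3.2 can be instantiated so that, for each $\pi$, with probability at least $1-5\delta$,*

$$R_T(\pi)=O\left(n\sqrt{CT}\log^2(nT)+\sqrt{nT\log(1/\delta)}\right).$$

Thus the method of [3] attains $\tilde O(\sqrt T)$ regret against adaptive adversaries whenever any method does. For expected regret, the bandit and local-norm problems are equivalent under polynomial reductions, up to logarithms and powers of $n$.

### 5.2 Example 2: First-order regret from worst-case regret

Agarwal et al. [4] asked for contextual bandit algorithms whose regret scales with the comparator's loss. Allen-Zhu et al. [5] gave one based on exponential weights, and [23] gives an oracle-efficient one. Theorem 4.1 produces such a bound from any $C$-good algorithm. Dropping unlikely arms is an idea from [6], also used in [5, 23].

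**Corollary 5.2.** *In the $n$-armed case, let $\mathcal B$ be $C$-good and let the losses lie in $[0,1]$. For every $L>0$, $\mathcal B$ can be converted with polynomial overhead into a bandit algorithm such that, whenever $\mathbb E\sum_t f_t^\top u_t\le L$,*

$$\mathbb E R_T(\pi)=O\left(\sqrt{nCL}\,\log^2(nT)+nC\log^4(nT)\right).$$

*Proof.* Theorem 4.1(a) and Proposition 2.2 give (2) with probability $1-1/T$, where $D'=O(C\log^4(nT))$. Fix $\eta\le1/(2n)$. Draw arm $I$ with probability proportional to $(x[I]-\eta)_+$. The normalizing constant is at least $1-n\eta$. Set

$$h[I]=-\log\left(1-\frac{\eta f[I]}{x[I]}\right)\le\frac{\eta f[I]}{x[I]-\eta},\qquad h[i]=0\quad(i\ne I).$$

The summand on the left of (2) equals $-\log(1-\eta f[I])\ge\eta f[I]$. On the right, $\mathbb E_t\,h^\top u\le\eta f^\top u/(1-n\eta)$. Since $h\ge0$, the failure event contributes at most $1$ to the expected regret. Hence

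$$\mathbb E R_T(\pi)\le2n\eta L+D'/\eta+1.$$

Take $\eta=\min\{1/(2n),\sqrt{D'/(nL)}\}$. ∎

### 5.3 Example 3: Fast rates from slow rates

Suppose that $n$ forecasters make predictions in each round, and a policy uses the context to choose which one to follow. Let the loss be finite and $\alpha$-exp-concave. Logarithmic loss has $\alpha=1$.

**Corollary 5.3.** *A $C$-good $n$-armed bandit algorithm for $\Pi$ yields, with polynomial overhead, a forecaster whose regret against all of $\Pi$ is $O(\alpha^{-1}C\log^4(nN))$ with probability $1-\delta$. No bound on the losses is required.*

*Proof.* As in the aggregating algorithm [21], predict the $x_t$-mixture of the forecasts, and let $h_t[i]$ be $\alpha$ times the loss of forecaster $i$. By exp-concavity, $\alpha$ times our loss is at most $-\log\sum_i x_t[i]e^{-h_t[i]}$. Apply (2). ∎

### 5.4 Example 4: Limits of the converse

*The dependence on $C$ in (a) is optimal up to logarithms.* Let $\Pi$ contain all maps from $d$ contexts to the first two arms. Exp4 on these two arms [7] is $O(d)$-good. In the full-information game, present each context once. Choose $i\in\{1,2\}$ with $x[i]\le1/2$, and take $h=-e_i/2$ and $u=e_i$. Then $h^\top(x-u)-\|h\|_x^2\ge1/8$, so $D\ge d/8$.

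*Adaptivity cannot be dropped.* Take two arms and $Q^2$ contexts. Let $\Pi$ contain all policies with $\pi(c)[2]\in\{0,1/Q\}$ for every $c$. With probability $1/Q$, run Exp4 over all deterministic maps for the whole game. Otherwise, always play arm 1.

For a fixed sequence of contexts and losses, let $V$ be the advantage of the best deterministic map over arm 1. No policy in $\Pi$ has advantage above $V/Q$, and the algorithm's expected advantage is at least $(V-O(Q\sqrt T))/Q$. Its regret against oblivious adversaries is therefore $O(\sqrt T)$, uniformly in $Q$.

In the full-information game, present each context once. If $x[2]\ge1/(2Q)$, take $h=e_2/2$ and $u[2]=0$. Otherwise take $h=-e_2/2$ and $u[2]=1/Q$. In both cases $h^\top(x-u)-\|h\|_x^2\ge1/(8Q)$. Hence $D\ge\sqrt N/8$ at horizon $N=Q^2$.

## 6 Proofs

We prove both parts of Theorem 4.1 together. Set

$$\ell=\lceil\log_4N\rceil,\qquad \varepsilon=4^{-\ell},\qquad M=n/\varepsilon,\qquad \lambda=3\log(NM),\qquad \sigma^2=\frac1{8\lambda}.$$

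Let $\kappa=8$ in case (a) and $\kappa=24n$ in case (b).

A *sweep* consists of $M$ consecutive steps of $\mathcal B$ with the same context. A *rule* specifies matrices $W_1,\dots,W_M$, where $W_k$ depends only on the actions $y_1,\dots,y_{k-1}$ of the sweep.

- In case (a), a rule is given by positive integers $b_1,\dots,b_n$. The matrix $W_k$ is diagonal, and its $i$th entry indicates that arm $i$ was played fewer than $b_i$ times before step $k$.
- In case (b), a rule is given by a matrix $A\succeq\varepsilon S_0$. Let $\tau(A)$ be the first $k$ with $\sum_{l\le k}y_l^\top A^{-1}y_l\ge2nM$, or $M$ if there is none. Then $W_k$ is the identity for $k\le\tau(A)$ and zero afterwards.

In both cases $\|W_k\theta\|_\infty\le\|\theta\|_\infty$. Given a finite sample of action sequences, with empirical expectation $\hat{\mathbb E}$, define

$$G=\frac1M\hat{\mathbb E}\sum_kW_k,\qquad v=\frac1M\hat{\mathbb E}\sum_kW_ky_k,\qquad w=G^{-1}v.$$

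In case (a), let $S=\operatorname{diag}(w)+\varepsilon S_0$. In case (b), let $q$ be the empirical distribution of all sampled actions $y_k$ with $k\le\tau(A)$, and let $S=S(q)+\varepsilon S_0$. In that case $w=\bar q$.

The first lemma chooses a rule under which this average norm controls every individual sequence.

**Lemma 6.1.** *From any sample one can efficiently compute a rule such that $I/2\preceq G\preceq I$ and, for every $h$ and every action sequence,*

$$\sum_{k=1}^M\left((W_kG^{-1}h)^\top y_k\right)^2\le\kappa M\|h\|_S^2,\qquad \|G^{-1}h\|_\infty\le2\sqrt M\|h\|_S. \tag{3}$$

*Proof.* Clearly $G\preceq I$. The second inequality in (3) will follow from $G\succeq I/2$, because $\|h\|_\infty^2\le n\|h\|_{S_0}^2\le M\|h\|_S^2$.

*Case (a).* Let $N_i$ count the plays of arm $i$ in a sequence. Choose the least $b_i\ge1$ with $\hat{\Pr}(N_i\ge b_i)\le1/2$. Then $G_{ii}\ge1/2$, and minimality gives

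$$Mw[i]\ge Mv[i]=\hat{\mathbb E}\min\{N_i,b_i\}\ge(b_i-1)/2.$$

Thus $b_i\le2MS_{ii}$. The sum in (3) is at most $4\sum_i b_ih[i]^2\le8M\|h\|_S^2$.

*Case (b).* Define

$$F(A)=\frac1M\hat{\mathbb E}\sum_{k\le\tau(A)}y_ky_k^\top+\varepsilon S_0.$$

Increasing $A$ can only increase $\tau(A)$, so $F$ is monotone in the semidefinite order. Since $yy^\top\preceq nS_0$ on $\mathcal K$, the iterates of $F$ starting from $(n+\varepsilon)S_0$ decrease. Stop at the first iterate $A$ with $A\preceq2F(A)$. Each earlier iteration at least halves the determinant, so there are at most $n\log_2(1+n/\varepsilon)$ of them.

For this $A$,

$$2nM\,\hat{\Pr}(\tau<M)\le\hat{\mathbb E}\sum_{k\le\tau}y_k^\top A^{-1}y_k\le M\operatorname{tr}(A^{-1}F(A))\le nM.$$

Hence $G\succeq I/2$. Also $A\preceq2F(A)\preceq2S$. On every sequence,

$$\sum_{k\le\tau}y_k^\top A^{-1}y_k\le2nM+n/\varepsilon\le3nM.$$

By Cauchy–Schwarz, the sum in (3) is at most $4\cdot3nM\|h\|_A^2\le24nM\|h\|_S^2$. ∎

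Given a rule and a vector $\theta$, define a *$\theta$-sweep* as follows. Start with $Z_0=1$, and let $\chi_k$ indicate that $Z_0,\dots,Z_{k-1}\ge1/2$. In step $k$, draw an independent $\xi_k\sim\mathcal N(0,\sigma^2)$ and use the loss

$$f_k=\frac{\chi_kW_k\theta}{Z_{k-1}}+\xi_k\mathbf 1.$$

After $\mathcal B$ plays $y_k$, put

$$d_k=\frac{\chi_k(W_k\theta)^\top y_k}{Z_{k-1}},\qquad o_k=d_k+\xi_k,\qquad Z_k=Z_{k-1}\exp\left(\frac{d_ko_k-d_k^2/2}{\sigma^2}\right).$$

The feedback to $\mathcal B$ is $o_k$, clipped to $[-1,1]$. A *null sweep* has $\theta=0$, so its law does not depend on the rule.

**Lemma 6.2.** *Suppose $\|\theta\|_\infty\le1/4$ and $\sum_k((W_k\theta)^\top y_k)^2\le1/(64\lambda^2)$ on every action sequence. Let $\mathbb E_\theta$ and $\mathbb E_0$ refer to a $\theta$-sweep and a null sweep started from the same distribution over states of $\mathcal B$. Then, for every $u\in\mathcal K$,*

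$$\left|\mathbb E_\theta\sum_k f_k^\top(y_k-u)-\mathbb E_0\sum_k(W_k\theta)^\top(y_k-u)\right|\le\frac1{2N}.$$

*Proof.* Condition on the initial state and the coins of $\mathcal B$. Then $y_k,W_k,\chi_k,d_k$ and $Z_{k-1}$ are functions of $o_1,\dots,o_{k-1}$. We use these same functions under both laws.

Given the past, $o_k$ has law $\mathcal N(d_k,\sigma^2)$ in the $\theta$-sweep and $\mathcal N(0,\sigma^2)$ in the null sweep. Thus $Z_{k-1}$ is the likelihood ratio of the first $k-1$ observations. Since $\mathbf 1^\top(y_k-u)=0$,

$$\mathbb E_\theta f_k^\top(y_k-u)=\mathbb E_\theta\frac{\chi_k(W_k\theta)^\top(y_k-u)}{Z_{k-1}}=\mathbb E_0\,\chi_k(W_k\theta)^\top(y_k-u).$$

It remains to remove $\chi_k$. Let $V_k=\sum_{l\le k}d_l^2/\sigma^2$. By hypothesis, $V_M\le4\cdot8\lambda/(64\lambda^2)=1/(2\lambda)$. Under the null law,

$$Z_k^{-\lambda}\exp\left(-\lambda(\lambda+1)V_k/2\right)$$

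is a nonnegative martingale starting at $1$. As $\lambda\ge3$, Lemma A.2 gives

$$\Pr\nolimits_0\left(\min_kZ_k<1/2\right)\le2^{-\lambda}e^{(\lambda+1)/4}\le e^{-\lambda/3}=\frac1{NM}.$$

Each of the $M$ terms $(W_k\theta)^\top(y_k-u)$ has magnitude at most $1/2$, which proves the claim. ∎

A *dealer of scale $\Delta\in(0,1]$* sees $c_t$, quotes a pair $(w_t,S_t)$, and then receives an *order* $h_t$ with $\|h_t\|_{S_t}\le\Delta$.

**Lemma 6.3.** *Let $C'=256\kappa\lambda^2C$. For each $\Delta$ and $\delta'>0$ there is a dealer, with quotes of the form in Lemma 6.1, such that with probability at least $1-\delta'$,*

$$\sum_{t=1}^N\left(h_t^\top(w_t-u_t)-\Delta\|h_t\|_{S_t}\right)\le2C'\qquad\text{for all }\pi\in\Pi. \tag{4}$$

*Contexts and orders may be chosen adaptively. The dealer uses $\mathrm{poly}(n,N,\log(1/\delta'))$ operations and steps of $\mathcal B$.*

*Proof.* Let $J=\lceil C'/\Delta^2\rceil$. For each past round $s$, the dealer stores a *record*: the context $c_s$, a rule, a vector $\theta_s$, and a probability $\rho_s$.

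A list of records defines the following random experiment. Start $\mathcal B$ with horizon $MJ$. For each record in turn, independently with probability $\rho_s$, perform the $\theta_s$-sweep with its context and rule. After every $J$ performed sweeps, restart $\mathcal B$ with fresh coins.

In round $t$, the dealer simulates $m$ fresh independent copies of the experiment for rounds $1,\dots,t-1$. It follows each by a null sweep with context $c_t$. Applying Lemma 6.1 to these null sweeps gives a rule and $G_t,v_t,w_t,S_t$. On receiving $h_t$, the dealer records

$$\rho_t=\frac{\|h_t\|_{S_t}}{\Delta},\qquad \theta_t=\frac{G_t^{-1}h_t}{8\lambda\sqrt{\kappa M}\,\|h_t\|_{S_t}},$$

with $\theta_t=0$ if $h_t=0$. By (3), $\theta_t$ satisfies the hypotheses of Lemma 6.2.

*Sampling error.* Let $G_t^*$ and $v_t^*$ be the exact expectations corresponding to $G_t$ and $v_t$, for the chosen rule. We claim that a polynomial $m$ ensures, with probability $1-\delta'$ and for all $t$,

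$$\|v_t-v_t^*\|_1\le\frac1{NM},\qquad \max_{u\in\mathcal K}\|(G_t-G_t^*)u\|_1\le\frac1{NM}. \tag{5}$$

Given everything that precedes them, the $m$ simulations in round $t$ are i.i.d. For each $k$, a diagonal entry of $W_k$ is the indicator of an event that depends on the rule. In case (a) these events are nested. In case (b) they are halfspaces in the matrix $\sum_{l<k}y_ly_l^\top$. Their VC dimension is therefore at most $n^2+1$.

The coordinates of $S_0^{-1/2}y$ are bounded by $\sqrt n$ on $\mathcal K$, and $\|v\|_1\le\|v\|_{S_0^{-1}}$ for every $v$. Applying Lemma A.3 for each $t$, $k$ and coordinate gives (5) uniformly over rules.

*Regret in the experiment.* Fix any complete list of records and any $\pi$, and condition on which sweeps are performed. Each run of $\mathcal B$ faces an adaptive adversary, except that $\|f_k\|_\infty$ may exceed $1$ when $|\xi_k|>1/2$. This has probability at most $2e^{-\lambda}$ per step.

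Replace all losses by zero from the first such step onward, and pad an unfinished run with zero losses. The resulting adversary is legal. A run has at most $NM$ steps before padding, each with $|f_k^\top(y_k-u)|\le1$. The replacement thus changes its expected regret by at most $2(NM)^2e^{-\lambda}\le1$.

Each run therefore has expected regret at most $2\sqrt{CMJ}$. The expected regret of the whole experiment is at most

$$2\sqrt{CMJ}\left(1+\frac1J\sum_t\rho_t\right). \tag{6}$$

This is a deterministic statement about every list of records. It holds in particular for the list that actually arises, however adaptively it was produced.

*Conclusion.* Put $a=\sqrt{M/\kappa}/(8\lambda)$. By Lemma 6.2 and (5), round $t$ contributes to the expected regret at least

$$\rho_tM\theta_t^\top(v_t-G_tu_t)-\frac1N=\frac a\Delta h_t^\top(w_t-u_t)-\frac1N.$$

Compare with (6), and use $2\sqrt{CM}/a=\sqrt{C'}$:

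$$\sum_t h_t^\top(w_t-u_t)\le\Delta\sqrt{C'J}+\sqrt{C'/J}\sum_t\|h_t\|_{S_t}+\frac\Delta a.$$

Finally, $C'/\Delta^2\le J\le2C'/\Delta^2$ and $\Delta/a\le C'/2$. This gives (4). ∎

We will use the scales $\Delta_j=2^{-j}$ for $j=0,\dots,\ell$, all of which satisfy $\Delta_j^2\ge\varepsilon$. The next lemma moves a dealer's norm to a point near its quote.

**Lemma 6.4.** *Let $(w,S)$ be a quote and let $\Delta^2\ge\varepsilon$. Suppose $z\in\mathcal K$ satisfies $\|z-w\|_{S^{-1}}\le9\Delta$. Then there is an explicit distribution $p$ on $\mathcal K$ such that*

$$\|\bar p-z\|_1\le44\Delta^2,\qquad \|h\|_S^2\le2\|h\|_p^2+125\Delta^2\quad\text{whenever }\|h\|_\infty\le1.$$

*In case (a) one can take $p=z$.*

*Proof.* In case (a), write $s_i=w[i]+\varepsilon/n$. The inequality $(w[i]-z[i])^2/s_i\ge2(w[i]-z[i])-s_i$ gives

$$s_i\le2z[i]+2\varepsilon/n+(w[i]-z[i])^2/s_i.$$

Multiplying by $h[i]^2$ and summing yields $\|h\|_S^2\le2\|h\|_z^2+83\Delta^2$.

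In case (b), let $\nu=q+\varepsilon q_0$ and $\psi(y)=y^\top S^{-1}(z-w)$. Then

$$\int\psi(y)\,y\,d\nu=z-w,\qquad \int\psi\,d\nu=\mathbf 1^\top(z-w)=0,\qquad \int\psi^2d\nu\le81\Delta^2.$$

So the signed measure $\mu=q+\psi\nu$ has mass $1$ and first moment $z$. We have

$$(1+\psi)_+\nu=\mu+\mu',\qquad \mu'=\varepsilon q_0+(-1-\psi)_+\nu\ge0.$$

Since $(-1-\psi)_+\le\psi^2/4$, the mass $m'$ of $\mu'$ is at most $22\Delta^2$.

Take $p=(1+\psi)_+\nu/(1+m')$. Then $\|\bar p-z\|_1\le2m'\le44\Delta^2$. The pointwise inequality $1\le2(1+\psi)_++\psi^2$ gives

$$\|h\|_S^2\le2(1+m')\|h\|_p^2+81\Delta^2\le2\|h\|_p^2+125\Delta^2.\qquad∎$$

**Proof of Theorem 4.1.** Run one dealer for each scale $\Delta_j$, with $\delta'=\delta/(\ell+1)$. We work on the event that all of them satisfy (4). Fix a round, and let $(w_j,S_j)$ be the quote of dealer $j$. Define

$$\begin{aligned}
\Phi(u)&=\sum_j\Delta_j\left(\|u-w_j\|_{S_j^{-1}}-\Delta_j\right)_+\\
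&=\max_{\|h^{(j)}\|_{S_j}\le\Delta_j}\ \sum_j\left((h^{(j)})^\top(w_j-u)-\Delta_j\|h^{(j)}\|_{S_j}\right).
\end{aligned} \tag{7}$$

Let $z$ minimize $\Phi$ over $\mathcal K$, and put $\varphi=\Phi(z)$. For $u\in\mathcal K$ and each $j$, the triangle inequality gives

$$\Delta_j\|u-z\|_{S_j^{-1}}\le\Phi(u)+\varphi+2\Delta_j^2.$$

Since $\Phi(u)\ge\varphi$, every $g$ with $\|g\|_{S_j}\le\Delta_j/4$ satisfies

$$g^\top(z-u)\le\Phi(u)-\varphi/2+\Delta_j^2/2. \tag{8}$$

*The prediction.* If $\varphi>8$, predict $x=z$, and in case (b) let $p$ be the point mass at $z$.

Otherwise, let $j^*$ be the largest index with $\varphi\le8\Delta_{j^*}^2$. Either $j^*=\ell$ or $\varphi>2\Delta_{j^*}^2$, so

$$\Delta_{j^*}^2\le\varphi/2+\varepsilon. \tag{9}$$

For $j\le j^*$, (7) implies $\|z-w_j\|_{S_j^{-1}}\le9\Delta_j$. Let $p_j$ be the distribution given by Lemma 6.4.

- In case (a), output $x=p=z$.
- In case (b), output $x=\bar p_{j^*}$. Let $p$ be the uniform mixture of the $p_j$ over
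$$\mathcal J=\{j^*\}\cup\{j\le j^*:\Delta_j^2\le\gamma/88\}.$$

In case (b), each $j\in\mathcal J\setminus\{j^*\}$ has $\|\bar p_j-x\|_1\le88\Delta_j^2\le\gamma$. Hence $\|\bar p-x\|_1\le\gamma$, as required. In both cases $\|x-z\|_1\le44\Delta_{j^*}^2$.

*One round.* Let $\|h\|_\infty\le1$. Put $r^2=H\|h\|_p^2$, where $H=1$ in case (a) and $H=\ell+1$ in case (b). In case (b), assume for now that $r^2\le\gamma/352$. We claim that

$$\tfrac1{88}h^\top(x-u)\le\Phi(u)+2r^2+\varepsilon\qquad\text{for all }u\in\mathcal K. \tag{10}$$

This is immediate if $\varphi>8$. Otherwise, let $j$ be the largest index at most $j^*$ with $\Delta_j\ge r$. It exists because $r\le1$. Either $j=j^*$ or $\Delta_j<2r$. Thus $\Delta_j^2\le\Delta_{j^*}^2+4r^2$, and in case (b) we have $j\in\mathcal J$.

It follows that $\|h\|_{p_j}\le r\le\Delta_j$. Lemma 6.4 gives $\|h\|_{S_j}^2\le127\Delta_j^2$, so (8) applies to $g=h/88$. Therefore

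$$\tfrac1{88}h^\top(x-u)\le\tfrac12\Delta_{j^*}^2+\Phi(u)-\tfrac12\varphi+\tfrac12\Delta_j^2\le\Phi(u)+2r^2+\varepsilon,$$

where the last step uses (9). This proves (10).

*The orders.* The expression maximized in (7) is concave in the orders and affine in $u$, and both range over compact convex sets. By (10) and the minimax theorem, there are admissible orders $h^{(j)}$ such that, simultaneously for all $u\in\mathcal K$,

$$\tfrac1{88}h^\top(x-u)\le\sum_j\left((h^{(j)})^\top(w_j-u)-\Delta_j\|h^{(j)}\|_{S_j}\right)+2r^2+\varepsilon.$$

We find them by a convex program and send them to the dealers. Summing over rounds, and using (4) and $N\varepsilon\le1$, gives

$$\tfrac1{88}\sum_t h_t^\top(x_t-u_t)\le2H\sum_t\|h_t\|_{p_t}^2+2(\ell+1)C'+1.$$

*Rescaling.* Run this procedure on the losses $h_t/(176H)$. In case (b), the assumption $r^2\le\gamma/352$ then follows from $\|h_t\|_{p_t}^2\le\gamma$. The last display becomes (1) with

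$$D=88\cdot176\,H\left(2(\ell+1)C'+1\right)=O(H\ell\kappa\lambda^2C).$$

Since $\ell$ and $\lambda$ are $O(\log(nN))$, this is the bound claimed in each case. The operation count follows from Lemma 6.3, with two additional convex programs per round. ∎

## A Concentration Results

The following facts are standard.

**Lemma A.1.** *If $X_1,\dots,X_T$ are adapted and $|X_t|\le1$, then with probability at least $1-\delta$,*

$$\sum_tX_t\le\sum_t\left(\mathbb E_tX_t+\mathbb E_tX_t^2\right)+\log(1/\delta).$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_{s\le t}(X_s-\mathbb E_sX_s-\mathbb E_sX_s^2)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma A.2 (Ville's inequality).** *A nonnegative supermartingale starting at $1$ ever reaches $a>0$ with probability at most $1/a$.*

**Lemma A.3 (uniform convergence; see [14]).** *Let $\mathcal E$ be a class of events of VC dimension at most $d$, and let $X$ be a random variable with $|X|\le1$. For $\zeta,\delta\in(0,1)$, a sample of size $O(\zeta^{-2}(d\log(2/\zeta)+\log(1/\delta)))$ ensures that, with probability at least $1-\delta$,*

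$$\sup_{E\in\mathcal E}\left|\hat{\mathbb E}[X1_E]-\mathbb E[X1_E]\right|\le\zeta.$$
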